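\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bD}{\mathbb{D}}

\begin{document}
\title{Data Disclosure from Many Observations: A Three-Quarters Law for Perfect Privacy and the Value of Non-zero Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent holds $n$ observations $Y^n$ that are independent and identically distributed given a private $d$-dimensional parameter $X$. Without seeing $X$, it releases data $U$ that must satisfy the strong $\ell_1$-privacy criterion with leakage $\epsilon$. We determine the least amount $H(Y^n|U)$ that has to be withheld, up to an additive constant that depends on neither $n$ nor $\epsilon$. For curved algebraic models and every $\epsilon\in[0,2]$ it is
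\[
\Big(1-\frac\epsilon2\Big)\frac d2\log n+\frac d2\log\min\Big\{2+\log\frac1\epsilon,\ \sqrt n\Big\}+O(1).
\]
Thus perfect privacy costs $\frac{3d}{4}\log n$, and a leakage below $e^{-\sqrt n}$ gains only a constant over no leakage. For lattice exponential families, $\sqrt n$ is replaced by $n$. For $\epsilon\ge e^{-\sqrt n}$ the formula holds for every regular analytic model. As a consequence, hiding the prevalence of a binary attribute seen through a noisy channel costs $\log n$ if the leakage matrix of one observation is invertible after merging equal columns, and $\frac34\log n$ in every other case. The main tool is a randomized construction that turns a smoothness estimate for likelihood ratios into an exactly private mechanism, which does not depend on the prior.
\end{abstract}

\section{Introduction}
A data set can reveal things that are written in none of its records. A collection of marked images reveals the statistics of the mark, and a collection of test results reveals the prevalence of a disease. The holder of the data often cannot observe the sensitive quantity, and has to protect it by processing the observations alone.

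The resulting trade-off between utility and privacy is known as the privacy funnel \cite{funnel}. In \cite{pic,perfect}, it is shown that information can be released without leakage exactly when the leakage matrix $P_{X|Y}$ has a non-trivial null space. In \cite{perfect}, the best such release is obtained from a linear program over the extreme points of a polytope. Average total variation serves as the privacy measure in \cite{tv}. In \cite{chi}, invertible leakage matrices are treated under a point-wise $\chi^2$ constraint. In \cite{source}, Zamani, Oechtering and Skoglund introduce the strong $\ell_1$-privacy criterion and, for a non-invertible matrix and small leakage, approximate the design problem by linear programs. Point-wise constraints are studied further in \cite{multi,lift}, and the privacy funnel is shown to be NP-hard in \cite{hard}. For data sets, each sample is protected separately in \cite{sample}, and a summary statistic is protected at the cost of distortion in \cite{summary}.

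The results on the leakage matrix describe optimal mechanisms for fixed alphabets. They do not say how much a null space, or a small leakage, is worth when the data set is large. The example of \cite{source}, in which two images share one private label, suggests a setting where this can be asked precisely. We take $n$ observations that share a private label $X\in\R^d$, and we ask how small $H(Y^n|U)$ can be.

Two general bounds apply at zero leakage. The agent must withhold at least $I(X;Y^n)=\frac d2\log n+O(1)$ \cite{cb}. By the extreme-point argument of \cite{perfect}, it need not withhold more than the logarithm of the rank of the leakage matrix. When $X$ is the distribution of a hidden attribute, this is $d\log n+O(1)$. To our knowledge, nothing sharper was known. We show that for curved models the answer is the midpoint of the two bounds, and we find the cost at every positive leakage as well.

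In statistical language, a perfectly private release is a randomized ancillary statistic. For a complete exponential family such statistics are governed by Basu's theorem \cite{basu}. For curved families \cite{efron}, their existence is the subject of Fisher's problem of the Nile \cite{nile}, and approximate ancillaries are commonly used instead \cite{eh}. Our zero-leakage result gives the largest amount of the sample that an exact ancillary can carry.

Several ingredients of the proofs come from elsewhere. Polynomial relations among the parameters were used to construct statistics with constant mean by Wijsman \cite{wijsman}. Deriving positive quadrature from a sampling inequality by duality follows \cite{mnw}. Our kernel bound uses the contour shift known from convolution powers on lattices \cite{rsc}. Local moment matching is the method of \cite{zhang,mwy}, where the factor $\sqrt{\log(1/\epsilon)}$ appears in the approximation of Gaussian mixtures. A factor like $1-\epsilon/2$ occurs in variable-length resolvability \cite{yh}.

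The contributions are as follows.\\
\textbf{(i)} In Section~\ref{sec:model}, we formulate the problem and identify the flat and curved cases for hidden-attribute models.\\
\textbf{(ii)} In Section~\ref{sec:design}, we determine the trade-off up to a constant. We construct mechanisms for non-zero and for zero leakage, and we prove a matching converse.\\
\textbf{(iii)} In Section~\ref{sec:disc}, we explain the exponent $3/4$ and discuss other privacy criteria and the role of the assumptions.\\
\textbf{(iv)} In Section~\ref{sec:ex}, we apply the results to the watermark example of \cite{source} and to hiding a histogram.\\
Section~\ref{sec:concl} closes the paper, and the longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
Let $\mathcal Y$ be an alphabet of size $K$, and let $p_\theta\in\R^K$, $\theta\in\Theta\subset\R^d$, be a family of distributions on it. The private data $X$ has density $\pi$ on $\Theta$. Given $X=\theta$, the useful data $Y_1,\dots,Y_n$ are i.i.d.\ with distribution $p_\theta$. Throughout, the model is assumed to be regular in the following sense.

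\begin{definition}
The model is \emph{regular} if $\Theta$ is a closed cube, possibly after an analytic change of coordinates; $\theta\mapsto p_\theta$ is analytic near $\Theta$, and on $\Theta$ it is injective, has positive entries and has a derivative of rank $d\ge1$; and $\pi$ is bounded above and away from zero on $\Theta$.
\end{definition}

A mechanism is a kernel $P_{U|Y^n}$ with finite output alphabet, so that $X-Y^n-U$ is a Markov chain. Following \cite{source}, it satisfies the \emph{strong $\ell_1$-privacy criterion} with leakage $\epsilon\in[0,2]$ if
\begin{equation}\label{priv}
\|P_{X|U=u}-\pi\|_1\le\epsilon\quad\text{for all }u.
\end{equation}
Maximizing the utility $I(U;Y^n)$ is the same as finding the cost
\[
\cL_n(\epsilon)=\inf\big\{H(Y^n|U):\ P_{U|Y^n}\text{ satisfies }\eqref{priv}\big\}.
\]

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and functions of vectors act entrywise. A subscript $\theta$ means conditioning on $X=\theta$. The positive constants $c,C$ may change from line to line. They and all $O(1)$ terms depend only on the model and the prior, and $n$ is at least such a constant.

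At very small leakage the cost depends on the geometry of the model.

\begin{definition}\label{def:curved}
The model is \emph{flat} if $p_\theta(y)\propto q(y)e^{\eta(\theta)\cdot\tau(y)}$ with $\tau(y)\in\mathbb Z^d$ and $\eta$ analytic. It is \emph{curved} if there is a finite vector $R$ of real homogeneous polynomials on $\R^K$ such that, for every $\theta\in\Theta$, $R(p_\theta)=0$ and:
\begin{itemize}
\item[(C1)] the Jacobian of $R$ at $p_\theta$ has rank $K-1-d$;
\item[(C2)] for $\omega\in\R^K$, $R(p_\theta e^{i\omega})=0$ only if $e^{i\omega}$ is a constant vector;
\item[(C3)] for every $v\in\R^d\setminus\{0\}$, $\partial_v^2\log p_\theta\notin\operatorname{span}\{\mathbf 1,\partial_1\log p_\theta,\dots,\partial_d\log p_\theta\}$.
\end{itemize}
\end{definition}

Condition (C1) says that the model is a smooth piece of an algebraic variety. Condition (C2) says that no other complex point of the variety has the same moduli as $p_\theta$, up to scaling. Condition (C3) says that Efron's curvature is non-zero in every direction.

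The main examples are \emph{hidden-attribute models}. Each record has an attribute $S\in\{0,\dots,d\}$ with private distribution $(\theta_0,\dots,\theta_d)$, where $\theta_0=1-\sum_{s\ge1}\theta_s$. The agent sees $S$ through a channel $W$ of rank $d+1$, so $p_\theta(y)=\sum_s\theta_sW(y|s)$. Here $\Theta$ lies inside the open simplex, and letters that never occur are deleted. The vectors $a_y=(W(y|s))_s\in\R^{d+1}$ are, up to scaling of rows and columns, the columns of the leakage matrix $P_{S|Y}$ of one observation.

\begin{proposition}\label{prop:mix}
A hidden-attribute model is flat if the $a_y$ lie on exactly $d+1$ lines through the origin. It is curved if no non-zero quadratic form vanishes at all the $a_y$. In particular, for $d=1$ it is flat if $P_{S|Y}$ has two distinct columns and curved if it has more.
\end{proposition}
\begin{proof}
See Appendix~A.
\end{proof}
The second condition holds for generic $W$ when $K\ge(d+1)(d+2)/2$.

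Let $T$ be the vector of letter counts of $Y^n$, which we call its type. It takes values in $\cT=\{t\in\mathbb Z_{\ge0}^K:\sum_yt_y=n\}$ and has the multinomial distribution $P_\theta(t)$.

\begin{proposition}\label{prop:type}
It suffices to consider mechanisms $P_{U|T}$, with $H(T|U)$ in place of $H(Y^n|U)$. The same holds for $H_\theta$.
\end{proposition}
\begin{proof}
Since $T$ is sufficient, any mechanism induces a kernel $P_{U|T}$ that does not depend on $\theta$, and $H(Y^n|U)\ge H(T|U)$. Conversely, let $U$ be generated from $T$. Fix one sequence of each type, and let $\Pi$ be uniform among the permutations that map the fixed sequence of type $T$ to $Y^n$. Then $\Pi$ is independent of $(X,T,U)$, and $(T,\Pi)$ determines $Y^n$. Hence $(U,\Pi)$ has the same leakage as $U$, and $H(Y^n|U,\Pi)=H(T|U)$. The argument is unchanged given $X=\theta$.
\end{proof}

\section{Privacy Mechanism Design}\label{sec:design}
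Put
\[
L=2+\log\frac1\epsilon\in(1,\infty],\qquad
n_*=\begin{cases}n,&\text{if the model is flat},\\ \sqrt n,&\text{otherwise},\end{cases}\qquad
\Lambda=\min\{L,n_*\}.
\]

\begin{theorem}\label{thm:main}
If the model is flat or curved, then uniformly in $\epsilon\in[0,2]$,
\begin{equation}\label{main}
\cL_n(\epsilon)=\Big(1-\frac\epsilon2\Big)\frac d2\log n+\frac d2\log\Lambda+O(1).
\end{equation}
For every regular model, the right side is a lower bound for all $\epsilon$, and \eqref{main} holds for $\epsilon\ge e^{-\sqrt n}$.
\end{theorem}

Equivalently, the best utility is $nH(Y_1|X)+\frac{\epsilon d}4\log n-\frac d2\log\Lambda+O(1)$. At $\epsilon=0$ the cost is $\frac{3d}4\log n+O(1)$ for curved models and $d\log n+O(1)$ for flat ones. In that case a stronger statement holds, which involves no prior.

\begin{theorem}\label{thm:zero}
Let the model be flat or curved. There is a mechanism whose output distribution does not depend on $\theta$ and for which
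\[
H_\theta(Y^n|U)\le\frac d2\log n_*+C\quad\text{for all }\theta\in\Theta.
\]
Every mechanism whose output distribution does not depend on $\theta$ has $H_\theta(Y^n|U)\ge\frac d2\log n_*-C$ for all $\theta\in\Theta$.
\end{theorem}

We describe mechanisms by \emph{random weights}. A random weight is a finite family of functions $h_u:\cT\to[0,\infty)$, with probabilities $\mu(u)$, such that $\sum_u\mu(u)h_u(t)=1$ for all $t$. It defines the mechanism $P(u|t)=\mu(u)h_u(t)$, for which
\[
P_\theta(u)=\mu(u)\langle P_\theta,h_u\rangle,\qquad \langle G,h\rangle=\sum_tG(t)h(t).
\]
Privacy asks that $\langle P_\theta,h_u\rangle$ be close to one, and utility asks that $h_u$ be sparse.

\subsection{A mechanism with non-zero leakage}
\begin{proposition}\label{prop:leak}
For every regular model and $1\le L\le cn$, there is a random weight with $|\langle P_\theta,h_u\rangle-1|\le e^{-L}$ for all $\theta\in\Theta$ and all $u$, whose mechanism has $H(T|U)\le\frac d2\log(nL)+C$.
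\end{proposition}
\begin{proof}
The types are cut into blocks of side $\sqrt{Ln}$, and $O(L^d)$ moments are matched in each block. The details are in Appendix~B.
\end{proof}

\begin{corollary}\label{cor:leak}
If $L=2+\log(1/\epsilon)\le cn$, then $\cL_n(\epsilon)\le(1-\frac\epsilon2)\frac d2\log n+\frac d2\log L+C$.
\end{corollary}
\begin{proof}
Let $U_1$ be the output in Proposition~\ref{prop:leak} and let $\beta=\epsilon/2$. Since $e^{-L}\le\beta/2$,
\[
(1-\beta)P_{X|U_1=u}\le(1-\beta)\frac{1+e^{-L}}{1-e^{-L}}\,\pi\le\pi .
\]
Draw $\tilde U_1$ and $\tilde T$ from the marginals of $U_1$ and $T$, independently of everything else. Release $U=(U_1,\tilde T)$ with probability $1-\beta$ and $U=(\tilde U_1,T)$ with probability $\beta$, without saying which. The posterior of $X$ given $U=(u,t)$ is $(1-\beta)P_{X|U_1=u}+\beta P_{X|T=t}$. Its excess over $\pi$ has mass at most $\beta$, so \eqref{priv} holds. Moreover, $H(T|U)\le(1-\beta)H(T|U_1)+\log2$.
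\end{proof}

\subsection{A perfectly private mechanism}
Let $\cG$ be the real span of the vectors $P_\theta$, $\theta\in\Theta$, that is, the row space of the matrix of likelihoods. For a set $Q\subset\cT$, write $w(Q)=\sum_{t\in Q}w(t)$ and $\osc_QF=\max_QF-\min_QF$. The next lemma uses nothing about the model. It says that a partition on which the row space varies little can be turned into an \emph{exactly} private mechanism at constant extra cost.

\begin{lemma}\label{lem:exact}
Let $\cT$ be partitioned into cells, and let $Q(t)$ be the cell of $t$. Suppose that for some $w:\cT\to(0,\infty)$,
\begin{equation}\label{oscil}
\sum_Qw(Q)\,\osc_Q\frac Gw\le\frac18\|G\|_1\quad\text{for all }G\in\cG .
\end{equation}
Then there is a mechanism whose output distribution does not depend on $\theta$ and for which $H_\theta(T|U)\le H_\theta(Q(T))+3$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
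We construct random functions $g_j$ with $0\le g_j\le2^{-j}$ and $\E g_j\equiv2^{-j-1}$, starting from $g_0\equiv1/2$.

Given $g_j$, choose in each cell $Q$ one point $t_Q$, with probability proportional to $g_jw$. Put $h_j(t_Q)=(g_jw)(Q)/w(t_Q)$, and $h_j=0$ on the rest of $Q$. If $(g_jw)(Q)=0$, put $h_j=0$ on $Q$. The conditional mean of $h_j$ given the past is $g_j$. The contributions of $Q$ to $\langle G,g_j\rangle$ and to $\langle G,h_j\rangle$ are both $(g_jw)(Q)$ times an average of $G/w$ over $Q$. Hence \eqref{oscil} gives
\[
|\langle G,g_j-h_j\rangle|\le2^{-j-3}\|G\|_1,\qquad G\in\cG .
\]
By the Hahn--Banach theorem there is $e_j:\cT\to\R$ with $\|e_j\|_\infty\le2^{-j-3}$ and
\begin{equation}\label{err}
\langle G,e_j\rangle=\langle G,g_j-h_j\rangle,\qquad G\in\cG .
\end{equation}
The right side has conditional mean zero. We may therefore subtract from $e_j$ its conditional mean given the past without affecting \eqref{err}. Now $\E e_j=0$ and $\|e_j\|_\infty\le2^{-j-2}$, so $g_{j+1}=2^{-j-2}+e_j$ has the required properties.

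Stop at an index $N$ with $2^{-N}\log|\cT|\le1$. Put $h_N=g_N+2^{-N-1}$ and $h=\sum_{j=0}^Nh_j$. By \eqref{err}, for $j<N$,
\[
\langle G,h_j\rangle=\langle G,g_j-g_{j+1}\rangle+2^{-j-2}\langle G,1\rangle .
\]
Summing gives $\langle G,h\rangle=\langle G,1\rangle$ for every outcome of the random choices. Also $\E h_j\equiv2^{-j-1}$ for $j<N$ and $\E h_N\equiv2^{-N}$. Thus $h$ is a random weight, indexed by the record $u$ of all the choices, and $P_\theta(u)=\mu(u)$.

To bound the entropy, introduce an unreleased variable $J$ by $P(u,j|t)=\mu(u)h_{u,j}(t)$. It is a truncated geometric variable, with $H(J)\le\log4$. If $J<N$, then $(U,J,Q(T))$ determines $T$. Hence $H_\theta(T|U)\le\log4+H_\theta(Q(T))+2^{-N}\log|\cT|$.
\end{proof}

\begin{proposition}\label{prop:part}
If the model is flat or curved, there are a partition and a function $w$ satisfying \eqref{oscil} such that $H_\theta(Q(T))\le\frac d2\log n_*+C$ for all $\theta\in\Theta$.
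\end{proposition}
\begin{proof}
For a flat model, take the level sets of $\sum_yt_y\tau(y)$ and $w=P_{\theta_0}$ for any fixed $\theta_0\in\Theta$. Then $G/w$ is constant on cells. The cell is indexed by a $\mathbb Z^d$-valued variable of variance $O(n)$, whose entropy is at most $\frac d2\log n+C$. The curved case is proved in Appendix~C.
\end{proof}

\subsection{Converse and proofs of the theorems}
The converse needs only the average of \eqref{priv} over $u$.

\begin{proposition}\label{prop:conv}
For every regular model, a mechanism with $\sum_uP_U(u)\|P_{X|U=u}-\pi\|_1\le\epsilon$ satisfies
\[
I(X;U)\le\frac{\epsilon d}4\log n+C,\qquad H(T|U,X)\ge\frac d2\log\Lambda-C .
\]
If the output distribution does not depend on $\theta$, then $H_\theta(T|U)\ge\frac d2\log n_*-C$ for every $\theta\in\Theta$.
\end{proposition}
\begin{proof}
See Appendix~D.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
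Combine Lemma~\ref{lem:exact} with Propositions~\ref{prop:type}, \ref{prop:part} and~\ref{prop:conv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Markov chain $X-T-U$ gives
\begin{equation}\label{chain}
H(T|U)=I(X;T)-I(X;U)+H(T|U,X),
\end{equation}
and $I(X;T)=\frac d2\log n+O(1)$ by Lemma~\ref{lem:basic} in Appendix~A. The lower bound follows from Proposition~\ref{prop:conv}.

If $L\le\min\{cn,n_*+2\}$, the upper bound is Corollary~\ref{cor:leak}. This range includes $\epsilon\ge e^{-\sqrt n}$. For larger $L$ we have $\epsilon\log n=O(1)$ and $\log\Lambda=\log n_*+O(1)$. For a flat or curved model we then use the perfectly private mechanism of Theorem~\ref{thm:zero} in \eqref{chain}.
\end{proof}

\section{Geometric Interpretation and Discussion}\label{sec:disc}
The following picture is not used in the proofs, but it explains the exponent. Let a hidden bit be seen through an erasure channel, and let $F=P_{\theta'}/P_\theta$ be a likelihood ratio. Replacing one erasure by a Bernoulli$(\theta)$ bit leaves $F$ unchanged on average. This identity comes from a null vector of $P_{S|Y}$, and it holds for all linear combinations of likelihood ratios. The number of erasures fluctuates by $\sqrt n$, so the identity can be applied about $\sqrt n$ times without leaving the typical types. Doing so blurs the number of ones by $n^{1/4}$. No such linear combination can therefore resolve the number of ones more finely on typical types.

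It follows that a release may confine the type to a grid of spacing $n^{1/4}$ in each of the $d$ directions that are informative about $X$. Given $X$, the type fluctuates by $\sqrt n$, so $n^{d/4}$ grid points remain possible. This adds $\frac d4\log n$ to $I(X;Y^n)$. In a flat model there is no blurring, and the spacing must be of order one. With leakage $e^{-L}$, a spacing of $\sqrt{n/L}$ is allowed. The two spacings for a curved model agree at $L=\sqrt n$.

\begin{remark}
For $\epsilon\le1/\log n$, Theorem~\ref{thm:main} is unchanged if \eqref{priv} is replaced by its average over $u$, by the strong $\chi^2$ criterion $\chi^2(P_{X|U=u}\|\pi)\le\epsilon^2$ of \cite{chi}, or by $I(X;U)\le\epsilon^2$. Each of these bounds the average $\ell_1$ leakage by $\sqrt2\,\epsilon$, so Proposition~\ref{prop:conv} applies. In the other direction, the mechanism of Proposition~\ref{prop:leak} has $|P_\theta(u)/P_U(u)-1|\le\epsilon$ for all $\theta$ and $u$.
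\end{remark}

\begin{remark}
Curvature alone does not give the three-quarters law. Suppose that no non-zero homogeneous polynomial vanishes on the model. Then the functions $\theta\mapsto P_\theta(t)$ are linearly independent, so perfect privacy forces $U$ to be independent of $T$. Hence $\cL_n(0)=H(T)=\frac{d+K-1}2\log n+O(1)$. The model $p_\theta\propto(1,\theta,e^\theta)$, $\theta\in[1,2]$, is of this kind and satisfies (C3). Its cost is $\frac34\log n+O(1)$ at $\epsilon=e^{-\sqrt n}$, but $\frac32\log n+O(1)$ at $\epsilon=0$.
\end{remark}

\section{Example}\label{sec:ex}
For a binary hidden attribute, Proposition~\ref{prop:mix} and Theorem~\ref{thm:main} cover every channel and every leakage. Table~\ref{tab} lists the cost in the main regimes.

\begin{table}[h]
\centering
\caption{The cost $\cL_n(\epsilon)$, up to $O(1)$, for a binary hidden attribute}\label{tab}
\renewcommand{\arraystretch}{1.4}
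\begin{tabular}{l|c|c}
Leakage $\epsilon$ & Two distinct columns in $P_{S|Y}$ & Three or more\\\hline
fixed, in $(0,2]$ & $\frac{2-\epsilon}4\log n$ & $\frac{2-\epsilon}4\log n$\\
$n^{-a}$, $a>0$ & $\frac12\log n+\frac12\log\log n$ & $\frac12\log n+\frac12\log\log n$\\
$\exp(-n^a)$, $0<a\le\frac12$ & $\frac{1+a}2\log n$ & $\frac{1+a}2\log n$\\
$\exp(-n^a)$, $\frac12\le a\le1$ & $\frac{1+a}2\log n$ & $\frac34\log n$\\
$0$ & $\log n$ & $\frac34\log n$
\end{tabular}
\end{table}

In the watermark example of \cite{source}, a binary mark $S$ is placed on a pair of images whose correlation is set by $\alpha\in[0,1]$. For $\alpha<1$ the first row of the leakage matrix is
\[
\Big(\frac{9\alpha+51}{33\alpha+107},\ \frac{18\alpha+42}{21\alpha+59},\ \frac3{11},\ \frac67\Big).
\]
Suppose that the agent holds $n$ such pairs, marked independently, and that the bias of the mark is private. The first, third and fourth entries are distinct, so $\cL_n(0)=\frac34\log n+O(1)$ for every fixed $\alpha<1$. At $\alpha=1$ only two letters occur and the matrix is invertible, so $\cL_n(0)=\log n+O(1)$. Thus the coefficient jumps at the point where the null space disappears.

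Theorem~\ref{thm:zero} also solves a problem in which both alphabets are finite.

\begin{corollary}
Let $(S_i,Y_i)$ be i.i.d.\ with a fixed known distribution, where $S_i$ has full support on $\{0,\dots,d\}$ and the channel $W$ has rank $d+1$. Let the private data be the histogram of $S^n$. The least value of $H(Y^n|U)$ under perfect privacy is $\frac d2\log n+O(1)$ under the first condition of Proposition~\ref{prop:mix}, and $\frac d4\log n+O(1)$ under the second.
\end{corollary}
\begin{proof}
Embed the source in a hidden-attribute model, with $\Theta$ a small cube around $P_S$. The probability of an output $u$ given the histogram does not depend on $\theta$. The probabilities of the histograms are linearly independent functions of $\theta$, and they sum to one. Hence $U$ is independent of the histogram if and only if $P_\theta(u)$ is constant in $\theta$. Apply Theorem~\ref{thm:zero} at $\theta=P_S$.
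\end{proof}

\section{Conclusion}\label{sec:concl}
The cost of hiding the parameter of a sample has been determined up to a constant, at every leakage level, for flat and for curved models. For leakage above $e^{-\sqrt n}$ the cost depends on the model only through its dimension, up to that constant. Below this level a curved model gains nothing more from leakage, and perfect privacy costs $\frac{3d}4\log n$. We have not identified the additive constants. We have also not determined the cost below $e^{-\sqrt n}$ for algebraic models that are neither flat nor curved in the sense of Definition~\ref{def:curved}.

\section*{Appendix A}
\begin{proof}[Proof of Proposition~\ref{prop:mix}]
In the first case, $p_\theta(y)=c_y\ell_{j(y)}(\theta)$ with positive affine functions $\ell_0,\dots,\ell_d$. The model is flat with $\eta_j=\log(\ell_j/\ell_0)$ and $\tau_j(y)=\mathbf 1\{j(y)=j\}$.

In the second case, let $V\subset\R^K$ be the span of the distributions $W(\cdot|s)$. Let $R$ consist of $K-1-d$ independent linear forms that vanish on $V$, so that (C1) holds. The elements of $V$ are the vectors $(\ell'(a_y))_y$ with $\ell'$ a linear form. Let $\ell$ be the form that gives $p_\theta$.

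If $R(p_\theta e^{i\omega})=0$, then $p_\theta(y)e^{i\omega_y}=(\ell_1+i\ell_2)(a_y)$ for real forms $\ell_1,\ell_2$. So $\ell_1^2+\ell_2^2=\ell^2$ at every $a_y$, and hence identically. Then $\ell_1$ and $\ell_2$ vanish on the kernel of $\ell$ and are multiples of $\ell$. This proves (C2).

Next, $\partial_v\log p_\theta=\ell_v/\ell$ and $\partial_v^2\log p_\theta=-\ell_v^2/\ell^2$, evaluated at the $a_y$. For $v\ne0$ the form $\ell_v$ is non-zero and its coefficients sum to zero, so it is not a multiple of $\ell$. If (C3) failed, then $\ell_v^2=\ell\ell'$ for some $\ell'$ at every $a_y$, and hence identically, which is impossible.

Finally, a non-zero quadratic form in two variables vanishes on at most two lines.
\end{proof}

Fix a small $r_0>0$ such that $\log p_\theta$ extends holomorphically to a neighborhood of the points $\theta+i\omega$ with $\theta,\omega$ real, $\dist(\theta,\Theta)\le r_0$ and $|\omega|\le r_0$. This extends $P_\theta(t)$ and $P_\theta(u)$ as well. Let $\cN$ be a maximal $n^{-1/2}$-separated subset of $\Theta$.

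\begin{lemma}\label{lem:basic}
There is a constant $C_1$ such that, for $\theta$ and $\omega$ as above and all $t\in\cT$,
\begin{gather}
c\,n^{-\frac{K-1}2}e^{-C_1|t-np_\theta|^2/n}\le P_\theta(t)\le C\,n^{-\frac{K-1}2}e^{-c|t-np_\theta|^2/n},\label{gauss}\\
|P_{\theta+i\omega}(t)|\le e^{Cn|\omega|^2}P_\theta(t).\label{cplx}
\end{gather}
Moreover,
\begin{gather}
c|\theta-\theta'|\le|p_\theta-p_{\theta'}|\le C|\theta-\theta'|\quad\text{for }\theta,\theta'\in\Theta,\label{lip}\\
\sum_t\sup_{\theta\in\Theta}P_\theta(t)\le Cn^{d/2},\qquad I(X;T)=\frac d2\log n+O(1).\label{sht}
\end{gather}
\end{lemma}
\begin{proof}
We have $P_\theta(t)=b(t)e^{-nD(t/n\|p_\theta)}$, where $b(t)\le1$ is the probability of $t$ under its own empirical distribution. The divergence lies between $\frac12|t/n-p_\theta|^2$ and $C|t/n-p_\theta|^2$. By Stirling's formula, $b(t)\ge cn^{-(K-1)/2}$ for all $t$, and $b(t)\le Cn^{-(K-1)/2}$ if $t\ge np_\theta/2$ entrywise. For the other $t$ the divergence is bounded below and absorbs the power of $n$. This gives \eqref{gauss}.

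Inequality \eqref{cplx} follows from $\operatorname{Re}\log p_{\theta+i\omega}=\log p_\theta+O(|\omega|^2)$. Inequality \eqref{lip} holds for any injective immersion on a compact set.

By \eqref{gauss} and \eqref{lip}, $\sup_\theta P_\theta(t)\le Cn^{-(K-1)/2}\sum_{\theta\in\cN}e^{-c|t-np_\theta|^2/n}$. Summing over $t$ and using $|\cN|\le Cn^{d/2}$ gives the first part of \eqref{sht}. The logarithm of that sum is an upper bound for $I(X;T)$. For the lower bound, a minimizer $\hat\theta\in\Theta$ of $|T-np_\theta|$ has $\E|\hat\theta-X|^2\le C/n$ by \eqref{lip}. So the differential entropy of $X$ given $T$ is at most $-\frac d2\log n+C$, while that of $X$ is at least $-C$.
\end{proof}

We also use the following fact. \emph{A variable with values in a $1$-separated subset of a fixed Euclidean space, and with bounded mean distance from some point, has entropy $O(1)$.} It follows by comparison with the distribution proportional to $e^{-\text{distance}}$.

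\section*{Appendix B}
We prove Proposition~\ref{prop:leak}. Partition $\cT$ into blocks $A$ by a grid of cubes of side $\sqrt{Ln}$, so that $|A|\le C(Ln)^{(K-1)/2}$. For each $\theta$ and $j\ge1$, at most $Cj^K$ blocks lie within distance $j\sqrt{Ln}$ of $np_\theta$.

Let $\lambda$ be a large integer constant. Call $\theta\in\Theta$ \emph{near} $A$ if $\dist(np_\theta,A)\le\lambda\sqrt{Ln}$. By \eqref{lip}, all such $\theta$ lie within $r=C\lambda\sqrt{L/n}$ of one of them, say $\theta_A$. If there is none, choose $\theta_A\in\Theta$ arbitrarily. The condition $L\le cn$ ensures that $2r\le r_0$.

For an integer $m$ to be chosen, consider the functions $h:A\to[0,\infty)$ with
\begin{equation}\label{moments}
\sum_{t\in A}(h(t)-1)=0,\qquad\sum_{t\in A}(h(t)-1)\,\partial^\gamma P_{\theta_A}(t)=0,
\end{equation}
where $\partial^\gamma$ runs over the derivatives in $\theta$ of order at most $m$. These functions form a bounded polytope that contains the constant $1$. Its extreme points have at most $1+(m+1)^d$ non-zero entries. Write $1$ as a mixture of extreme points, and choose one from this mixture independently in each block. The result is a random weight, and
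\[
\langle P_\theta,h\rangle-1=\sum_A\sum_{t\in A}(h(t)-1)P_\theta(t),\qquad\sum_{t\in A}|h(t)-1|\le2|A| .
\]

By \eqref{gauss}, the blocks to which $\theta$ is not near contribute at most
\[
CL^{K/2}\sum_{j\ge\lambda}(j+1)^Ke^{-cj^2L}.
\]
We fix $\lambda$ so large that this is at most $e^{-L}/2$ for all $L\ge1$.

Now let $\theta$ be near $A$. On the complex ball of radius $2r$ around $\theta_A$, inequalities \eqref{gauss} and \eqref{cplx} bound the likelihood of $t$ by $Cn^{-(K-1)/2}e^{CL}$. By Cauchy's estimate, $P_\theta(t)$ differs from its Taylor polynomial of degree $m$ at $\theta_A$ by at most $2^{-m}$ times this bound. The polynomial contributes nothing, by \eqref{moments}. There are $O(1)$ such blocks, so together they contribute at most $CL^{K/2}e^{CL}2^{-m}$. This is at most $e^{-L}/2$ for a suitable $m\le CL$.

Given $U$ and the block of $T$, at most $CL^d$ values of $T$ are possible. To bound the entropy of the block, cover $\Theta$ by $C(n/L)^{d/2}$ cubes of side $\sqrt{L/n}$. Given the cube that contains $X$, the grid index of the block has bounded mean distance from a fixed point, and so has entropy $O(1)$. Therefore
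\[
H(T|U)\le\frac d2\log\frac nL+d\log L+C=\frac d2\log(nL)+C.\tag*{\qedsymbol}
\]

\section*{Appendix C}
We prove Proposition~\ref{prop:part} for curved models. The idea is to write every likelihood ratio as its own convolution with a smooth kernel.

Let $\bH=\{x\in\R^K:\sum_yx_y=0\}$ and $\bL=\bH\cap\mathbb Z^K$. Let $\bD\subset\bH$ be the closed Voronoi cell of $2\pi$ times the dual lattice of $\bL$. Fix $\theta\in\Theta$; all constants are uniform in $\theta$ by compactness. Let $\bS$ be the orthogonal projection onto $\bH$ of the span of the scores $\partial_j\log p_\theta$. It has dimension $d$. For $x\in\bH$, write $x=x'+x''$ with $x'\in\bS$ and $x''\perp\bS$. Define
\[
\varrho(\omega)=|\omega''|+|\omega|^2,\qquad\|x\|_\theta=\frac{|x'|}{n^{1/4}}+\frac{|x''|}{n^{1/2}},\qquad v_n=n^{d/4}\,n^{(K-1-d)/2}.
\]
The unit ball of $\|\cdot\|_\theta$ has volume of order $v_n$, and
\begin{equation}\label{dual}
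|\omega\cdot x|\le\|x\|_\theta\big(1+\sqrt n\,\varrho(\omega)\big).
\end{equation}
For $\omega$ in the complexification of $\bH$, put $r(\omega)=R(p_\theta e^{i\omega})$.

\begin{lemma}\label{lem:symbol}
The derivative of $r$ at $0$ vanishes on $\bS$, and $|r(\omega)|\ge c\varrho(\omega)$ for $\omega\in\bD$.
\end{lemma}
\begin{proof}
Expand $R(p_\theta e^z)=\mathsf Az+\frac12\mathsf B(z,z)+O(|z|^3)$, with $\mathsf A$ and $\mathsf B$ real. By homogeneity and analyticity, the left side vanishes along the curve $z(s)$ obtained by projecting $\log(p_{\theta+sv}/p_\theta)$ onto $\bH$. Differentiating at $s=0$ gives
\[
\mathsf A\dot z=0,\qquad\mathsf A\ddot z+\mathsf B(\dot z,\dot z)=0 .
\]
Homogeneity also gives $\mathsf A\mathbf 1=0$. By (C1), the kernel of $\mathsf A$ in $\bH$ is therefore exactly $\bS$. By (C3), $\ddot z\notin\bS$ for $v\ne0$, so $\mathsf B(\dot z,\dot z)\ne0$. Hence $|\mathsf A\omega|\ge c|\omega''|$ and $|\mathsf B(\omega',\omega')|\ge c|\omega'|^2$.

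For real $\omega$, we have $r(\omega)=i\mathsf A\omega-\frac12\mathsf B(\omega,\omega)+O(|\omega|^3)$. The first term is imaginary and the second is real, so
\[
|r(\omega)|\ge c\big(|\omega''|+|\omega'|^2\big)-C|\omega||\omega''|-C|\omega|^3 .
\]
This proves the bound near $0$. At the other points of $\bD$ the vector $e^{i\omega}$ is not constant, so $r(\omega)\ne0$ by (C2). Compactness completes the proof.
\end{proof}

Let $p_{\min}$ be the least value of $p_\theta(y)$ over $\Theta$ and $\mathcal Y$, and let $C_1$ be the constant in \eqref{gauss}.

\begin{lemma}\label{lem:kernel}
There is a function $\Phi:\bL\to\R$, supported in $|x|\le np_{\min}/4$, such that
\begin{equation}\label{repro}
\sum_x\Phi(x)\prod_y\Big(\frac{p_{\theta'}(y)}{p_\theta(y)}\Big)^{x_y}=1\quad\text{for all }\theta'\in\Theta,
\end{equation}
and, for all $x,s\in\bL$ with $\|s\|_\theta\le1$,
\begin{equation}\label{smooth}
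|\Phi(x-s)-\Phi(x)|\le\frac{C\|s\|_\theta}{v_n}\exp\Big(-\frac{|x'|}{n^{1/4}}-(2C_1+1)\frac{|x|^2}n\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma(\omega)=\sum_jr_j(\omega)r_j(-\omega)$. Each $R_j$ is real and homogeneous. So $\sigma$ is a trigonometric polynomial with real coefficients and frequencies in $\bL$, and $\sigma=|r|^2$ at real $\omega$. Its frequencies have length at most $2D$, where $D$ is the largest degree in $R$. Choose a constant $\gamma>0$ with $\gamma\sigma\le1$ at real $\omega$. Let $M=\lfloor an\rfloor$ for a small constant $a$, and define $\Phi$ by
\[
\sum_x\Phi(x)e^{i\omega\cdot x}=\Psi(\omega):=(1-\gamma\sigma(\omega))^M .
\]
Its support lies in $|x|\le2Dan$. If $i\omega$ is the projection of $\log(p_{\theta'}/p_\theta)$ onto $\bH$, then $r(\omega)=0$ and $\Psi(\omega)=1$. This is \eqref{repro}.

Let $\omega\in\bD$ and $\zeta\in\bH$ with $|\zeta|\le1$. By Lemma~\ref{lem:symbol} and the inequality of arithmetic and geometric means,
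\[
|r(\pm(\omega-i\zeta))-r(\pm\omega)|\le C\big(|\zeta''|+|\zeta||\omega|+|\zeta|^2\big)\le\tfrac18|r(\omega)|+C\varrho(\zeta).
\]
Hence $|\sigma(\omega-i\zeta)-\sigma(\omega)|\le\frac12\sigma(\omega)+C\varrho(\zeta)^2$. For a constant $C_2$ that does not depend on $a$, it follows that
\begin{equation}\label{shift}
|1-\gamma\sigma(\omega-i\zeta)|\le1-\tfrac\gamma2\sigma(\omega)+C_2\varrho(\zeta)^2\le e^{-c\varrho(\omega)^2+C_2\varrho(\zeta)^2}.
\end{equation}
Fourier inversion applied to $\Phi(x)e^{\zeta\cdot x}$ gives
\[
\Phi(x-s)-\Phi(x)=\frac1{\operatorname{vol}\bD}\int_{\bD}\Psi(\omega-i\zeta)\,e^{-(i\omega+\zeta)\cdot x}\big(e^{(i\omega+\zeta)\cdot s}-1\big)\,d\omega .
\]
By \eqref{dual}, the last factor has modulus at most $\|s\|_\theta(1+\sqrt n\varrho(\omega))e^{2+2\sqrt n\varrho(\zeta)}$. Since $\varrho(\omega)^2\ge|\omega''|^2+|\omega'|^4$, rescaling gives
\[
\int_{\bH}\big(1+\sqrt n\varrho(\omega)\big)e^{-cM\varrho(\omega)^2}d\omega\le\frac C{v_n}.
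\]
Together with \eqref{shift}, these bounds yield
\begin{equation}\label{pre}
|\Phi(x-s)-\Phi(x)|\le\frac{C\|s\|_\theta}{v_n}\exp\big(-\zeta\cdot x+C_2M\varrho(\zeta)^2+2\sqrt n\varrho(\zeta)\big).
\end{equation}

Put $\lambda=4C_1+2$, and choose $a$ so that $3Da\lambda\le1/2$, $32C_2a\lambda\le1$ and $2Da\le p_{\min}/4$. The left side of \eqref{pre} vanishes unless $|x|\le2Dan+\sqrt n\le3Dan$. For such $x$ take
\[
\zeta=n^{-1/4}\frac{x'}{|x'|}+\frac{\lambda x}n,
\]
omitting the first term if $x'=0$. Then $|\zeta|\le1$ and $\varrho(\zeta)\le2n^{-1/2}+2\lambda|x|/n$. The exponent in \eqref{pre} is at most
\[
C-\frac{|x'|}{n^{1/4}}-\frac{\lambda|x|^2}n+\frac{\lambda|x|^2}{4n}+\frac{4\lambda|x|}{\sqrt n}\le C-\frac{|x'|}{n^{1/4}}-\frac{\lambda|x|^2}{2n},
\]
which proves \eqref{smooth}.
\end{proof}

\emph{The partition.} For $t\in\cT$, let $\theta(t)\in\cN$ minimize $|t-np_\theta|$. Put $k(t)=1+\lfloor|t-np_{\theta(t)}|/\sqrt n\rfloor$ and $w(t)=P_{\theta(t)}(t)$. Group the types into classes according to $(\theta(t),k(t))$. If $k>\sqrt{\log n}$, split the class $(\theta,k)$ into single points. Otherwise, split it by a grid into cells of $\|\cdot\|_\theta$-diameter at most $\delta e^{-(2C_1+1)k^2}$, where $\delta\le1$ is a constant to be chosen.

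A class lies in a Euclidean ball of radius $k\sqrt n$. So in the second case it has at most $n^{d/4}e^{Ck^2}$ cells, with $C$ depending on $\delta$. The same bound holds in the first case, since then $|\cT|\le e^{Ck^2}$.

Under any $\theta_0\in\Theta$ we have $\E|T-np_{\theta_0}|^2\le n$. By \eqref{lip}, both $\E k(T)^2$ and $\sqrt n\,\E|\theta(T)-\theta_0|$ are bounded. The class of $T$ thus has entropy $O(1)$, and
\[
H_{\theta_0}(Q(T))\le\frac d4\log n+C .
\]

\emph{Verification of \eqref{oscil}.} Single points contribute nothing. Let $Q$ be a cell in a class $(\theta,k)$ with $k\le\sqrt{\log n}$. Let $G\in\cG$ and $F=G/P_\theta$. For $t\in Q$ and $x$ in the support of $\Phi$, the point $t+x$ is a type. The function $F$ is a linear combination of the exponentials $t\mapsto\prod_y(p_{\theta'}(y)/p_\theta(y))^{t_y}$, so \eqref{repro} gives $F(t)=\sum_x\Phi(x)F(t+x)$. Hence, if $t$ and $t+s$ are in $Q$,
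\[
F(t+s)-F(t)=\sum_x\big(\Phi(x-s)-\Phi(x)\big)F(t+x).
\]
By \eqref{gauss}, $P_\theta(t)/P_\theta(t+x)\le Ce^{2C_1k^2+2C_1|x|^2/n}$. For each $t\in Q$, the oscillation of $F$ on $Q$ is at most twice the largest of these differences. So \eqref{smooth} gives
\[
w(Q)\osc_QF\le\frac{C\delta}{v_n}\sum_{t\in Q}\sum_x\exp\Big(-k^2-\frac{|x'|}{n^{1/4}}-\frac{|x|^2}n\Big)|G(t+x)|,
\]
where the sum is over $t+x\in\cT$ and $C$ does not depend on $\delta$.

Write $\tilde t=t+x$. Since $|\tilde t-np_\theta|^2\le2nk^2+2|x|^2$ and $|x|^2/(2n)\ge|x''|/\sqrt n-1/2$, the exponential is at most $Ce^{-\|x\|_\theta}e^{-|\tilde t-np_\theta|^2/(4n)}$. Summing over all cells, we obtain
\[
\sum_Qw(Q)\osc_Q\frac Gw\le C\delta\sum_{\tilde t}|G(\tilde t)|\sum_{\theta\in\cN}e^{-|\tilde t-np_\theta|^2/(4n)}\cdot\frac1{v_n}\sum_{x\in\bL}e^{-\|x\|_\theta}.
\]
The sum over $x$ is at most $Cv_n$, by comparison with an integral. The sum over $\cN$ is bounded, because the points $np_\theta$ are $c\sqrt n$-separated. The total is at most $C\delta\|G\|_1$, and a small constant $\delta$ gives \eqref{oscil}.\hfill\qedsymbol

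\section*{Appendix D}
We prove Proposition~\ref{prop:conv}. For a flat model we use $\eta$ as the parameter. This is an analytic change of coordinates and preserves regularity.

\emph{The bound on $I(X;U)$.} Let $f=P_\theta(u)/P_U(u)$, and take expectations under $\pi\times P_U$. Then $\E f=1$ and $\E(f-1)^+\le\epsilon/2$. By \eqref{sht},
\[
\E f^2\le\sum_u\sup_\theta P_\theta(u)\le\sum_t\sup_\theta P_\theta(t)\le Cn^{d/2}.
\]
From $\log f\le\log n^{d/2}+fn^{-d/2}$ we get $f\log f\le(f-1)^+\log n^{d/2}+f^2n^{-d/2}+f$. Taking expectations gives $I(X;U)\le\frac{\epsilon d}4\log n+C$.

The entropy bounds rest on the following lemma. It shows that the release cannot be informative about $T$ at fine scales if its distribution stays bounded at complex parameters.

\begin{lemma}\label{lem:local}
There are constants $c_0,c_1>0$ with the following property. For any mechanism, $\theta\in\Theta$ and $0<B\le c_1\sqrt{n_*}$, put
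\[
\Gamma_u=\int_{|\xi|\le B}e^{-c_0|\xi|^2}\big|P_{\theta+i\xi/\sqrt n}(u)\big|\,d\xi,\qquad\Gamma=\sum_u\Gamma_u .
\]
Then $H_\theta(T|U)\ge d\log B-C(1+\Gamma)$.
\end{lemma}
\begin{proof}
We may assume $B\ge1$ and $c_1\le1$. Let $z(y)=\nabla\log p_\theta(y)$ and $Z(t)=n^{-1/2}\sum_yt_yz(y)$. Define $\rho_\xi\in\mathbb C^K$ by
\[
\log\frac{p_{\theta+i\xi/\sqrt n}(y)}{p_\theta(y)}=\frac{i\xi\cdot z(y)}{\sqrt n}+\rho_\xi(y).
\]
If $c_1$ is small, then $|\rho_\xi|\le C|\xi|^2/n$ for complex $\xi$ with $|\xi|\le2B$. With $\Delta_t(\xi)=(t-np_\theta)\cdot\rho_\xi$ and $a(\xi)=np_\theta\cdot\rho_\xi$,
\begin{equation}\label{lr}
P_{\theta+i\xi/\sqrt n}(t)=P_\theta(t)\,e^{i\xi\cdot Z(t)+\Delta_t(\xi)+a(\xi)} .
\end{equation}
We have $a(\xi)=\frac12\xi^{\mathsf T}\mathcal I_\theta\xi+O(|\xi|^3/\sqrt n)$, where $\mathcal I_\theta$ is the Fisher information matrix. So $\operatorname{Re}a(\xi)\ge c_0|\xi|^2$ for real $|\xi|\le B$. In the flat case $\rho_\xi(y)$ does not depend on $y$, so $\Delta_t=0$.

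Fix a Schwartz probability density $\kappa$ on $\R^d$ whose characteristic function $\hat\kappa$ is supported in the unit ball. Fix a radius $R_0$ such that the centered ball of that radius has $\kappa$-mass at least $1/2$. For $1\le b\le B$, let $\kappa_b(s)=b^d\kappa(bs)$ and
\[
\varphi_t(s)=(2\pi)^{-d}\int\hat\kappa(\xi/b)\,e^{i\xi\cdot(Z(t)-s)+\Delta_t(\xi)}\,d\xi .
\]
By \eqref{lr}, for all $u$ and $s$,
\begin{equation}\label{flatk}
\Big|\sum_tP_\theta(t)P(u|t)\varphi_t(s)\Big|\le\Gamma_u .
\end{equation}

We compare $\varphi_t$ with $\kappa_b(\cdot-Z(t))$. Their $L^1$ distance is the $L^1$ norm of the inverse Fourier transform of $\hat\kappa(\xi)(e^{\Delta_t(b\xi)}-1)$. This function is supported in the unit ball, so the norm is bounded by a constant times its derivatives of order at most $d+1$. By Cauchy's estimates, these are at most $C(e^{C|t-np_\theta|b^2/n}-1)$. In the non-flat case $b^2\le\sqrt n$, and \eqref{gauss} gives
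\begin{equation}\label{close}
\E_\theta\big\|\varphi_T-\kappa_b(\cdot-Z(T))\big\|_1\le\frac{Cb^2}{\sqrt n}\le\frac{Cb^2}{B^2}.
\end{equation}
In the flat case the left side is zero, so the final bound holds as well.

For $h\ge0$, let $E_u=\{t:P_\theta(t|u)\ge e^{-h}\}$, which has at most $e^h$ elements. Let $O_u$ be the union of the balls of radius $R_0/b$ around the points $Z(t)$, $t\in E_u$. Its volume is at most $Ce^hb^{-d}$. By \eqref{flatk} and \eqref{close},
\[
\tfrac12P_\theta(T\in E_U)\le\sum_{u,t}P_\theta(t)P(u|t)\int_{O_u}\kappa_b(s-Z(t))\,ds\le Ce^hb^{-d}\,\Gamma+\frac{Cb^2}{B^2}.
\]
For $0\le v\le d\log B$, choose $h=d\log B-v$ and $b=Be^{-v/(2d)}\ge1$. Then
\[
P_\theta\big(-\log P_\theta(T|U)\le d\log B-v\big)\le C\big(\Gamma e^{-v/2}+e^{-v/d}\big).
\]
Since $H_\theta(T|U)$ is the mean of $-\log P_\theta(T|U)\ge0$, integrating over $v$ proves the lemma.
\end{proof}

\emph{Zero leakage.} If $P_\theta(u)$ is constant on $\Theta$, it is also constant at complex parameters, by analyticity. Then $\Gamma\le C$, and Lemma~\ref{lem:local} with $B=c_1\sqrt{n_*}$ gives $H_\theta(T|U)\ge\frac d2\log n_*-C$ for every $\theta\in\Theta$. This proves the last claim of the proposition, and the bound on $H(T|U,X)$ for $\epsilon=0$.

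\emph{Positive leakage.} For complex $z$, let $\nu(z)=\sum_u|P_z(u)-P_U(u)|$. The hypothesis says that $\int\nu\,d\pi\le\epsilon$, and \eqref{cplx} gives $\nu(z)\le2e^{Cn|\operatorname{Im}z|^2}$.

For real $\omega$ with $|\omega|\le r_0/2$, let $\Theta_\omega=\{\theta\in\Theta:\dist(\theta,\partial\Theta)\ge2|\omega|\}$. For $\theta\in\Theta_\omega$, the function $\zeta\mapsto\log\nu(\theta+\zeta\omega)$ is the logarithm of the norm of a holomorphic vector function, and so is subharmonic. Consider it on the half disc $\{|\zeta|\le2,\ \operatorname{Im}\zeta\ge0\}$. The harmonic measure at $\zeta=i$ gives the diameter an absolute mass $\alpha\in(0,1)$. Let $m$ be its normalized restriction to the diameter. Subharmonicity and Jensen's inequality give
\[
\nu(\theta+i\omega)\le2e^{Cn|\omega|^2}\Big(\int_{-2}^2\nu(\theta+s\omega)\,m(ds)\Big)^\alpha .
\]
Integrate over $\Theta_\omega$, apply Jensen's inequality again, and use the two bounds on $\pi$. This yields
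\[
\int_{\Theta_\omega}\nu(\theta+i\omega)\pi(\theta)\,d\theta\le Ce^{Cn|\omega|^2}\epsilon^\alpha .
\]
Since $\epsilon=e^{2-L}$, the right side is bounded when $n|\omega|^2\le c_2^2\Lambda$, for a small constant $c_2\le\min\{c_1,r_0/2\}$.

Apply Lemma~\ref{lem:local} at each interior point $\theta$ with
\[
B_\theta=\min\Big\{c_2\sqrt\Lambda,\ \tfrac12\sqrt n\,\dist(\theta,\partial\Theta)\Big\},
\]
and call the resulting integral $\Gamma(\theta)$. If $|\xi|\le B_\theta$, then $\theta\in\Theta_{\xi/\sqrt n}$. Since $\sum_u|P_z(u)|\le1+\nu(z)$, Fubini's theorem gives $\E\,\Gamma(X)\le C$. Finally, $\Lambda\le n$, and the prior mass within distance $\delta$ of $\partial\Theta$ is $O(\delta)$. Hence $\E\log B_X\ge\frac12\log\Lambda-C$. Averaging the lemma over $X$ gives $H(T|U,X)\ge\frac d2\log\Lambda-C$.\hfill\qedsymbol

\end{document}
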